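# WHEN IS REGULARIZATION SURE TO HELP? A LARGE-SAMPLE CONVERSE OF THE RIDGE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model a little weight decay improves generalization, whatever the true weights and the input distribution. This paper asks which nonlinear models possess *any* regularizer with that property. The setting is a complete model of fixed size with non-singular Hessian, a large independent sample, and a non-random regularization parameter. For analytic models on a bounded input domain, whose gradient is non-zero and changes direction along at least two input directions, the local answer is exact. A regularizer with non-zero gradient and the stated property exists if and only if one change of weight coordinates turns all level sets of the model into hyperplanes. Irreducible tanh networks with one hidden layer and at least two inputs fail the test: every smooth regularizer which is not stationary at the true weights is harmful for some input density. Weight decay also fails for ordinary inputs, including Gaussian ones. If two hidden neurons are sufficiently similar, it is harmful when their output weights have the same sign and a ratio above three.

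## INTRODUCTION

A basic argument for regularization is the ridge theorem [6], [18]: in a linear model, a sufficiently small weight decay reduces the expected error. Krogh and Hertz [10] brought this argument to neural networks, and a large-sample version is known for logistic regression [16]. For complete neural network models, Larsen and Hansen [11] obtained the optimal weight decay parameter

$$\kappa_{\rm LH}=\frac{\sigma_\varepsilon^2}{N}\cdot\frac{\operatorname{tr}H^{-1}}{(w^\circ)^\top H^{-1}w^\circ}\tag{1}$$

and stated that every value up to $2\kappa_{\rm LH}$ improves generalization. Here $N$ is the sample size, $\sigma_\varepsilon^2$ the noise variance, $w^\circ$ the true weight vector and $H$ the Hessian, taken to be non-singular.

Eq. (1) is positive for every $w^\circ$ and every input distribution. It thus promises that the form of the regularizer can be chosen blindly, leaving only its strength to be tuned. Since [11] also allows for general regularizers, one may ask: *for which models can some regularizer keep this promise?*

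Particular failures of regularization are known. The best ridge parameter can be zero or negative in linear models with more weights than samples [8], [19]. Stronger regularization can increase the degrees of freedom [7], and weight decay was found not to help in simulations of on-line learning [5]. For a *given* statistical model, second order risk is governed by an elliptic operator, see Levit [12] and Komaki [9]. Theorem 1 below is a version of that principle. In regression, however, every input distribution has its own operator, and the question is whether one function is subharmonic for all of them.

Theorem 2 answers this question. Theorems 3 and 4 give the consequences for multi-layer perceptrons. To our knowledge these three results are new. Proofs are collected in the appendix.

## MODEL, TRAINING AND GENERALIZATION

The data are generated by

$$y(k)=f(x(k);w^\circ)+\varepsilon(k),\qquad k=1,\dots,N,\tag{2}$$

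with $x\in\mathbb R^p$ and $w\in\mathbb R^m$.

**Assumption 1** *The pairs $(x(k),\varepsilon(k))$ are independent and identically distributed. The noise is independent of the input and has zero mean, variance $\sigma_\varepsilon^2>0$ and finite moments of all orders.*

Let $S_N(w)$ be the mean square training error and $G(w)=E\{[y-f(x;w)]^2\}$ the generalization error. The estimated weights $\widehat w_\kappa$ are a measurable global minimizer of

$$S_N(w)+\kappa\,r(w)\tag{3}$$

over a compact set $\Omega$. The regularizer $r$ is a function of the weights only, and *weight decay* means $r=|w|^2$. The parameter $\kappa\ge0$ is non-random, but may depend on $N$ and on the true system. The average generalization error is $\Gamma(\kappa)=E\{G(\widehat w_\kappa)\}$.

Write $\psi(x)$ and $\Psi(x)$ for the gradient and the second derivative matrix of $f$ with respect to $w$, and $r'$, $r''$ for those of $r$. Put $H=E\{\psi\psi^\top\}$. Unless otherwise indicated, everything is evaluated at $w^\circ$.

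**Assumption 2** *The functions $f(x;\cdot)$ and $r$ are smooth on a neighborhood of $\Omega$. There, $f$ and each of its weight derivatives is bounded by a function of $x$ with finite moments of all orders. The point $w^\circ$ is interior to $\Omega$ and is the only minimizer of $G$ in $\Omega$. The matrix $H$ is non-singular.*

A network $f=a_0+\sum_j a_j\tanh(b_j^\top x+c_j)$ is called *irreducible* if $a_j\neq0$, $b_j\ne0$ and $(b_j,c_j)\neq\pm(b_l,c_l)$ for all hidden neurons $j\ne l$. Then the components of $\psi$ are linearly independent [4], and the weights are unique up to permutations and sign changes [17]. These symmetries preserve $f$ and $|w|^2$. For weight decay, the results below therefore also cover training over any ball centered at zero with $w^\circ$ in its interior: take for $\Omega$ the points of the ball which are at least as close to $w^\circ$ as to its symmetric copies.

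## EXPANDING THE AVERAGE GENERALIZATION ERROR

Define

$$\beta=H^{-1}E\{\psi\operatorname{tr}[H^{-1}\Psi]\},\qquad D=\operatorname{tr}[H^{-1}r'']-r'^\top\beta.\tag{4}$$

The vector $-\sigma_\varepsilon^2\beta/(2N)$ is Box's bias of nonlinear least squares [2]. The number $D$ is the Laplace–Beltrami operator of the metric $H(w)=E\{\psi(x;w)\psi^\top(x;w)\}$ applied to $r$. In particular, $D$ does not depend on the choice of weight coordinates.

**Theorem 1** *Let Assumptions 1 and 2 hold. There is $\kappa_0>0$ such that, for every fixed $K$ and uniformly in $0\le\kappa\le\kappa_0$,*

$$\Gamma(\kappa)-\Gamma(0)=\frac{\kappa^2}{4}\,r'^\top H^{-1}r'-\frac{\kappa\sigma_\varepsilon^2}{N}\,D+O\!\left(\frac{\kappa}{N^{3/2}}+\frac{\kappa^2}{N^{1/2}}+\kappa^3+N^{-K}\right).\tag{5}$$

*If $D<0$ and $r'\ne0$, then for every $K$ and all sufficiently large $N$, $\Gamma(\kappa)>\Gamma(0)$ holds simultaneously for all $\kappa\geq N^{-K}$.*

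If $D>0$, Eq. (5) shows that $\kappa=c/N$ improves generalization for small $c$ and large $N$. This motivates the following terms.

**Definition 1** *For given true weights and input distribution, $r$ is* **helpful** *if $D>0$, and* **harmful** *if $D<0$ and $r'\neq0$.*

For weight decay with $w^\circ\neq0$, the two leading terms of Eq. (5) are minimized at $\varrho\,\kappa_{\rm LH}$, where

$$\varrho=\frac{D}{2\operatorname{tr}H^{-1}}=1-\frac{(w^\circ)^\top\beta}{\operatorname{tr}H^{-1}}.\tag{6}$$

Linear models have $\varrho=1$. In nonlinear models, the third derivatives of the cost, which are neglected in [11], contribute at the same order as the terms that determine Eq. (1). For large $N$, the choice $2\kappa_{\rm LH}$ is worse than no regularization if $\varrho<1$. The same holds for $\kappa_{\rm LH}$ if $\varrho<1/2$, and weight decay is harmful if $\varrho<0$.

## CHARACTERIZING THE MODELS WHICH CAN BE REGULARIZED BLINDLY

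From now on the input distribution is allowed to vary.

**Assumption 3** *The inputs lie in a bounded, connected, open set $U\subset\mathbb R^p$, and $f$ is real analytic near $\overline U\times\{w^\circ\}$. The components of $\psi$ are linearly independent functions with no common zero in $\overline U$. At some $x\in U$, the vectors $\psi,\partial\psi/\partial x_1,\dots,\partial\psi/\partial x_p$ span at least three dimensions.*

The last condition says that the direction of $\psi$ varies along at least two input directions. It implies $p\ge2$ and $m\geq3$. Assumption 3 persists for weights near $w^\circ$. For smooth $r$ it also implies Assumption 2 for every input density on $U$, with $\Omega$ a small ball independent of the density.

**Definition 2** *The model is* **level-linear** *at $w^\circ$ if a smooth change of weight coordinates near $w^\circ$, the same for all $x\in U$ and all $y$, turns each connected component of $\{w:f(x;w)=y\}$ into a piece of a hyperplane.*

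In other words, fitting one example exactly is a linear constraint on suitably chosen weights. Examples are linear models, a single neuron $\tanh(b^\top x+c)$, and ratios of two functions which are affine in $w$.

**Theorem 2** *Under Assumption 3 the following statements are equivalent.*

1. *There are a smooth regularizer with $r'(w^\circ)\neq0$ and a neighborhood of $w^\circ$ such that $r$ is not harmful for any true weights in the neighborhood and any input density on $U$.*
2. *There are such a regularizer and such a neighborhood for which $r$ is always helpful.*
3. *The model is level-linear at $w^\circ$.*

*In that case $r=\exp(\lambda|w|^2)$ serves for large $\lambda$, where $w$ denotes the coordinates of Definition 2 with any origin other than $w^\circ$.*

The condition $r'\ne0$ excludes regularizers which are already centered at the unknown weights. The main step of the proof is a statement about a single weight vector.

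**Proposition 1** *Let Assumption 3 hold and let $r'\neq0$. Suppose that $D/\operatorname{tr}H^{-1}$ is bounded above, or bounded below, over the smooth positive densities on $U$. Then there is a symmetric bilinear map $\Lambda:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$, independent of $x$, such that for all $x\in U$*

$$\psi(x)^\top v=0\quad\Longrightarrow\quad v^\top\Psi(x)v=\psi(x)^\top\Lambda(v,v).\tag{7}$$

The mechanism is as follows. With several inputs there are always $m$ input points at which the gradients are linearly dependent, as in Mairhuber's theorem [13]. If the map from the weights to these $m$ outputs has a fold there, then $D$ diverges with opposite signs on its two sides, and no convexity of $r$ can compensate. Absence of folds forces Eq. (7).

A scalar input behaves differently. Let $U$ be a short interval around a point where the Wronskian of $\psi$ is non-zero. By the Cauchy–Binet formula, $H^{-1}E\{\psi\Psi_{ij}\}$ is a weighted average of coefficient vectors which interpolate $\Psi_{ij}$ at $m$ points of $U$. Passing to divided differences shows that these vectors are bounded. Hence $|\beta|\le C\operatorname{tr}H^{-1}$, and $r=|w-w_1|^2$ with $w_1\neq w^\circ$ close to $w^\circ$ satisfies statement 2, whatever the model.

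## REGULARIZING MULTI-LAYER PERCEPTRONS

Consider a fully connected tanh network with biases, at least one hidden layer, and a linear output neuron. Write it as

$$f=T(h_1,\dots,h_n),\qquad h_j=\tanh(b_j^\top x+c_j),\tag{8}$$

where $T$ represents everything above the first hidden layer.

**Theorem 3** *Let $p\ge2$. Suppose that the components of $\psi$ are linearly independent and that $\partial T/\partial h_1\neq0$ on $\{-1,1\}^n$. Let $U$ be any bounded, connected, open set. Then every smooth regularizer with $r'(w^\circ)\neq0$ is harmful for some smooth positive input density on $U$. For weight decay, $\varrho$ takes every real value as the density varies.*

With one hidden layer, the hypotheses on the weights hold for *every* irreducible network. At any depth, the condition on $T$ excludes only a null set, since $\partial T/\partial h_1$ is analytic in the weights and positive when all weights are positive.

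The densities constructed in the proof are concentrated near $m$ points. The next result shows that weight decay fails for ordinary inputs as well.

Start from an irreducible network with one hidden layer and $p\geq1$ inputs. Choose a neuron with output weight $A$ and input weight vector $\tilde b=(c,b)$. Fix $q\notin\{0,1\}$ and a non-zero $e\in\mathbb R^{p+1}$. Replace the neuron by two neurons with

$$a_1=Aq,\quad a_2=A(1-q),\quad \tilde b_1=\tilde b+(1-q)d,\quad \tilde b_2=\tilde b-qd,\tag{9}$$

where $d=\eta e/\sqrt{|q(1-q)|}$. The resulting network is the true system.

**Theorem 4** *Let the input have any density with finite moments of all orders. For weight decay,*

$$\lim_{\eta\to0}\varrho=\frac{(3a_1-a_2)(3a_2-a_1)}{4a_1a_2}.\tag{10}$$

*Moreover, let $r$ be any smooth function on $\mathbb R^m$ which at $d=0$ is not constant in $q\in(0,1)$. Then $r$ is harmful for some $q\in(0,1)$ and all sufficiently small $\eta>0$.*

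The limit in Eq. (10) does not depend on the input density, the input dimension or the other neurons. For small fixed $\eta$ and large $N$ it gives:

| Output weights of the similar neurons | Limit of $\varrho$ | Weight decay |
|---|---|---|
| Opposite signs | $>4$ | Helpful; Eq. (1) is too small |
| Same sign, ratio strictly between 1 and 3 | Between 0 and 1 | Helpful, but $2\kappa_{\rm LH}$ is worse than none |
| Same sign, ratio above 3 | $<0$ | Harmful |

Knowledge of the input distribution removes the obstruction. With a linear output neuron, $f$ is a linear combination of the components of $\psi$. For $r(w)=E\{f^2(x;w)\}$ one therefore has $r'^\top H^{-1}\psi=2f$ and $r''=2H+2E\{f\Psi\}$. Eq. (4) gives $D=2m$, so this regularizer is always helpful.

## CONCLUSION

Within the class of Assumption 3, the large-sample guarantee of the ridge theorem extends locally to the level-linear models and to no others, however the regularizer is designed. For irreducible tanh networks with at least two inputs, the factor which corrects Eq. (1) can be any real number. For two similar hidden neurons, its limit is an explicit function of their output weights. The analysis does not cover singular Hessians, non-smooth activations, networks which grow with $N$, or a parameter $\kappa$ selected from the training data.

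## APPENDIX

### Proof of Theorem 1

Put $L=G/2$ and $\zeta=(S_N-G)/2$. Let $Z$ be the largest absolute value on $\Omega$ of $\zeta$ and its derivatives up to order four. Each derivative is an average of independent centered terms. Sobolev's inequality on finitely many balls covering $\Omega$ and the Marcinkiewicz–Zygmund inequality give $E\{Z^j\}=O(N^{-j/2})$ for every $j$.

For any fixed $z_0>0$, the event $Z>z_0$ thus has probability $O(N^{-K})$ for every $K$. Its contribution to each expectation below is also $O(N^{-K})$.

Let $z_0$ and $\kappa_0$ be small. For $Z\le z_0$ and $\kappa\le\kappa_0$, the minimizer of Eq. (3) lies inside a fixed ball around $w^\circ$ on which the cost is uniformly convex. By the implicit function theorem, $\widehat w_\kappa$ has three uniformly bounded derivatives in $\kappa$. With $\Phi(\kappa)=G(\widehat w_\kappa)$,

$$\Phi(\kappa)-\Phi(0)=\kappa\Phi'(0)+\tfrac12\kappa^2\Phi''(0)+O(\kappa^3).$$

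We have $\widehat w_0-w^\circ=-H^{-1}\zeta'+O(Z^2)$. At $\widehat w_0$ we also have $L'=-\zeta'$ and $\partial_\kappa\widehat w_\kappa=-\frac12(L''+\zeta'')^{-1}r'$. Hence

$$\Phi''(0)=\tfrac12r'^\top H^{-1}r'+O(Z),\qquad \Phi'(0)=\zeta'^\top(L''+\zeta'')^{-1}r'\Big|_{\widehat w_0}.$$

Let $u(w)=L''(w)^{-1}r'(w)$, with Jacobian $\partial u$. Expansion around $w^\circ$ gives

$$\Phi'(0)=\zeta'^\top u-2\zeta'^\top H^{-1}\zeta''u-\zeta'^\top(\partial u)H^{-1}\zeta'+O(Z^3).\tag{11}$$

Here $\zeta'=-N^{-1}\sum\varepsilon\psi$ and $\zeta''=N^{-1}\sum(\psi\psi^\top-H-\varepsilon\Psi)$. Put $\chi=E\{\psi^\top H^{-1}\Psi u\}$. The three terms of Eq. (11) have expectations

$$0,\qquad -2\sigma_\varepsilon^2\chi/N,\qquad -\sigma_\varepsilon^2\operatorname{tr}[\partial u]/N.$$

The third derivatives of $L$ at $w^\circ$ are $E\{\Psi_{ij}\psi_l+\Psi_{il}\psi_j+\Psi_{jl}\psi_i\}$, so $\operatorname{tr}[\partial u]=D-2\chi$. The three expectations sum to $-\sigma_\varepsilon^2D/N$, which proves Eq. (5).

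Now let $D<0$ and $r'\ne0$. Both leading terms of Eq. (5) are positive. Using Eq. (5) with $K+2$ in place of $K$, they dominate the remainder on $N^{-K}\le\kappa\le\kappa_1$, for a small fixed $\kappa_1$ and large $N$.

For $\kappa\geq\kappa_1$, choose $z_1>0$ and a ball around $w^\circ$ on which $|S_N'|<\kappa_1|r'|$ whenever $Z\le z_1$. On that event the cost has no stationary point in the ball. Thus $G(\widehat w_\kappa)\geq\sigma_\varepsilon^2+c$, with $c>0$ independent of $\kappa$. Since $G\geq\sigma_\varepsilon^2$ everywhere and $\Gamma(0)\to\sigma_\varepsilon^2$, the claim follows. ∎

### Two auxiliary facts

**Lemma 1** *Let Assumption 3 hold and let $j\in\{1,2\}$. For $(x_1,\dots,x_{m-j})$ in an open dense subset of $U^{m-j}$, the vectors $\psi(x_i)$ are independent, and the projection of $\psi(x)$ on their $j$-dimensional orthogonal complement $\pi$ has an $x$-derivative of rank $j$ at every $x_i$. Every $j$-dimensional subspace near $\pi$ arises in the same way from nearby points, which can be chosen to depend smoothly on it.*

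*Proof.* The rank condition at $x_i$ says that the $x$-derivatives of $\psi$ at $x_i$, together with all the $\psi(x_l)$, span $\mathbb R^m$. Choose $x_i$ so that $\psi$ and its derivatives there span at least $j+1$ dimensions. The values of $\psi$ span $\mathbb R^m$, so the other $m-j-1$ points can be chosen to supply the rest. Independence can also be achieved.

Each of these finitely many conditions therefore fails only on the zero set of a non-zero analytic function on the connected set $U^{m-j}$. The last statement is the implicit function theorem. ∎

**Lemma 2** *Let $P:\mathbb R^n\to\mathbb R^n$, $n\geq2$, be a polynomial map with $P(s)$ parallel to $s$ on a non-empty open set. Then $P(s)=\ell(s)s$ for a scalar polynomial $\ell$.*

*Proof.* The identities $s_iP_l=s_lP_i$ hold everywhere. Hence $s_1$ divides $P_1$, and $\ell=P_1/s_1$ serves. ∎

### Proof of Proposition 1

*Step 1: absence of folds.* The uniform distribution on $m$ points $x_i\in U$ is a weak limit of smooth positive densities. If the $\psi(x_i)$ are independent, the assumed one-sided bound holds for this distribution too. Let $u_i$ be the dual basis, $\psi(x_l)^\top u_i=\delta_{il}$. Then

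$$H^{-1}=m\sum_l u_lu_l^\top,\qquad \beta=m\sum_{i,l}u_i\,\big(u_l^\top\Psi(x_i)u_l\big).\tag{12}$$

Fix $x_1,\dots,x_{m-1}$ with independent gradients, orthogonal to a vector $v$ with $r'^\top v\ne0$. Choose vectors $\bar u_i$ with $\psi(x_l)^\top\bar u_i=\delta_{il}$ for $i,l<m$. Let $x$ be a *simple zero* of $\psi^\top v$, that is, a zero with non-zero $x$-gradient.

We can let $x_m\to x$ so that $\delta=\psi(x_m)^\top v$ tends to zero with either sign. The dual basis is

$$u_m=v/\delta,\qquad u_i=\bar u_i-\big(\psi(x_m)^\top\bar u_i\big)v/\delta\quad(i<m).$$

Substitution in Eq. (12) gives

$$\frac{\delta\;r'^\top\beta}{\operatorname{tr}H^{-1}}\;\longrightarrow\;\frac{r'^\top v}{|v|^2}\Big(v^\top\Psi(x)v-\psi(x)^\top\sum_{i<m}\bar u_i\,v^\top\Psi(x_i)v\Big).$$

The ratio $\operatorname{tr}[H^{-1}r'']/\operatorname{tr}H^{-1}$ is bounded by $\|r''\|$. A non-zero limit would therefore make $D/\operatorname{tr}H^{-1}$ unbounded in both directions. Consequently, at every simple zero $x$ of $\psi^\top v$,

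$$v^\top\Psi(x)v=\psi(x)^\top\sum_{i<m}\bar u_i\,v^\top\Psi(x_i)v.\tag{13}$$

*Step 2: varying the direction.* Choose $x_1,\dots,x_{m-1}$ so that:

- Lemma 1 applies to them with $j=1$;
- Lemma 1 applies to $x_1,\dots,x_{m-2}$ with $j=2$;
- $r'$ is not in the span of the $\psi(x_i)$.

Each condition holds on an open dense set. Rotate the weight coordinates so that the $\psi(x_i)$ are orthogonal to $(1,0)\in\mathbb R\times\mathbb R^{m-1}$.

For $v=(1,z)$ with $z$ small, Lemma 1 provides points $x_i(z)$ to which Step 1 applies. Requiring the first coordinate of each $\bar u_i$ to vanish determines $\bar u_i$ uniquely. Eq. (13) then yields a smooth map $F$, with values in $\mathbb R^{m-1}$, such that at every simple zero $x$ of $\psi^\top v$

$$v^\top\Psi(x)v=\psi(x)^\top(0,F(z)).\tag{14}$$

The plane orthogonal to $\psi(x_1),\dots,\psi(x_{m-2})$ is spanned by $(1,0)$ and some $(0,s_0)$. For $(z,s)$ near $(0,s_0)$, let $\pi$ be the plane spanned by $(1,z)$ and $(0,s)$. By Lemma 1, $\pi$ is the orthogonal complement of $m-2$ gradients $\psi(x_i')$, and each $x_i'$ is a simple zero of $\psi^\top v$ for every non-zero $v\in\pi$.

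By Eq. (14), $\psi(x_i')^\top(0,F(z+\tau s))$ is quadratic in $\tau$ for small $\tau$. Thus $(0,\partial_s^3F(z))\in\pi$, where $\partial_s$ is the derivative in $z$ along $s$. This means that $\partial_s^3F(z)$ is parallel to $s$. By Lemma 2, for $z$ in a small ball and all $s$,

$$\partial_s^3F(z)=Q_z(s,s)\,s,\tag{15}$$

where $Q_z$ is a symmetric bilinear form depending smoothly on $z$.

*Step 3: $Q$ is constant.* This calculation is of the kind used by Douglas [3] to recognize the geodesics of a connection. Polarizing Eq. (15) gives

$$3\,\partial_s^2\partial_tF=2Q(s,t)s+Q(s,s)t.$$

Apply $\partial_s$ to this identity and $3\partial_t$ to Eq. (15). For independent $s$ and $t$, comparison of the coefficients of $t$ and $s$ gives

$$(\partial_sQ)(s,s)=0,\qquad 3(\partial_tQ)(s,s)=2(\partial_sQ)(s,t).$$

Since $m-1\geq2$, both identities extend to all $s,t$ by continuity. Polarizing the first gives $(\partial_tQ)(s,s)+2(\partial_sQ)(s,t)=0$. Together with the second, this shows $\partial_tQ=0$.

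It follows that $F(z)-\frac16Q(z,z)z$ has vanishing third derivatives. Hence

$$(0,F(z))-\tfrac16Q(z,z)\,(1,z)$$

is a polynomial of degree at most two in $z$. It equals $\Lambda(v,v)$ at $v=(1,z)$ for some symmetric bilinear map $\Lambda$. Multiples of $v$ do not contribute to Eq. (14), so $(0,F(z))$ may be replaced there by $\Lambda(v,v)$.

*Step 4: continuation.* Let $x$ be near $x_1$. The vectors $v=(1,z)\perp\psi(x)$ with $z$ small generate a non-empty open cone in $\psi(x)^\perp$, and $x$ is a simple zero for each of them. A quadratic identity on this cone holds on all of $\psi(x)^\perp$. This proves Eq. (7) near $x_1$.

Substitute

$$v=|\psi(x)|^2u-(\psi(x)^\top u)\,\psi(x),\qquad u\in\mathbb R^m.\tag{16}$$

Eq. (7) becomes a family of analytic identities in $x$, which extend to all of $U$. ∎

### Proof of Theorem 2

Statement 2 clearly implies statement 1.

*Statement 1 implies statement 3.* The plan is to make the level sets totally geodesic for a connection and to show that it is projectively flat. This device is familiar from the linearization of webs [15].

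Near $w^\circ$ we have $r'\neq0$ and $D\ge0$, so Proposition 1 gives Eq. (7) at each such $w$. Adding $\ell(u)v+\ell(v)u$ to $\Lambda(u,v)$, with $\ell$ linear, preserves Eq. (7). We may therefore require $\operatorname{tr}\Lambda(u,\cdot)=0$ for all $u$.

This determines $\Lambda$. Indeed, for the difference of two solutions, $\Lambda(v,v)$ is parallel to $v$ on an open set by Lemma 1. By Lemma 2 it equals $\ell(v)v$, and the trace condition gives $\ell=0$.

With the substitution (16), Eq. (7) is a linear system for the trace-free map $\Lambda$, with coefficients smooth in $w$. A finite subsystem has full column rank at $w^\circ$, and hence nearby. Thus $\Lambda$ is smooth in $w$.

Define the torsion-free connection $\nabla_uv=\partial_uv+\Lambda(u,v)$. Let $u,v$ be vector fields tangent to a level set of $f(x;\cdot)$. Differentiating $\psi^\top v=0$ and polarizing Eq. (7) gives

$$\psi^\top\nabla_uv=-u^\top\Psi v+\psi^\top\Lambda(u,v)=0.$$

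So covariant differentiation preserves tangency to every level set. The curvature vector $\mathcal R(u,v)v$ is therefore orthogonal to $\psi(x)$ whenever $u$ and $v$ are. By Lemma 1 with $j=2$,

$$u\wedge v\wedge\mathcal R(u,v)v=0\tag{17}$$

on an open set of pairs $(u,v)$. Being polynomial, the identity holds for all pairs.

The trace condition makes the coordinate volume parallel, so the Ricci tensor is symmetric. The projective curvature tensor is then

$$\mathcal W(u,v)t=\mathcal R(u,v)t-\frac{\operatorname{Ric}(v,t)u-\operatorname{Ric}(u,t)v}{m-1}.$$

All its traces vanish, and it satisfies Eq. (17) and the first Bianchi identity.

Fix $v\neq0$. The map $u\mapsto\mathcal W(u,v)v$ annihilates $v$. It induces a map on $\mathbb R^m/\mathbb Rv$ for which every non-zero vector is an eigenvector. The induced map is thus a scalar, and it is zero because its trace is zero.

By Lemma 2, $\mathcal W(u,v)v=\ell_u(v)v$ with $\ell_u$ linear. Taking the divergence in $v$ gives $0=(m+1)\ell_u(v)$. Hence $\mathcal W$ is alternating in its three arguments, and the Bianchi identity gives $\mathcal W=0$.

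We now use Weyl's theorem [14, Ch. I.3]. In dimension at least three, a torsion-free connection with symmetric Ricci tensor and $\mathcal W=0$ differs locally from a flat connection by a term $\ell(u)v+\ell(v)u$. The flat connection also preserves tangency to the level sets. In its affine coordinates they have zero second fundamental form, so their components are pieces of hyperplanes.

*Statement 3 implies statement 2.* Since $D$ is invariant, we may use the coordinates of Definition 2, with $w^\circ\ne0$. The form $\Psi$ vanishes on $\psi^\perp$, so

$$\Psi=\psi\theta^\top+\theta\psi^\top,\qquad\theta=\frac{\Psi\psi}{|\psi|^2}-\frac{\psi^\top\Psi\psi}{2|\psi|^4}\,\psi.$$

By compactness, $|\theta|\le\Theta$ for $x\in\overline U$ and $w$ near $w^\circ$. Put $M=w^\top H^{-1}w$. For any input density, $E\{(w^\top H^{-1}\psi)^2\}=M$ and $E\{|H^{-1}\psi|^2\}=\operatorname{tr}H^{-1}$. The Cauchy–Schwarz inequality gives

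$$|w^\top\beta|=2\left|E\{(w^\top H^{-1}\psi)(\theta^\top H^{-1}\psi)\}\right|\le2\Theta\sqrt{M\operatorname{tr}H^{-1}}.$$

For $r=\exp(\lambda|w|^2)$,

$$D=2\lambda r\left(\operatorname{tr}H^{-1}+2\lambda M-w^\top\beta\right),$$

which is positive as soon as $2\lambda>\Theta^2$. ∎

### Proof of Theorem 3

The output bias contributes the component 1 to $\psi$, so $\psi$ has no zeros. The components belonging to $(c_1,b_1)$ equal $(1,x)$ times a non-zero analytic function. Thus Assumption 3 holds. Moreover every $b_j\neq0$, since otherwise the derivative with respect to an outgoing weight of neuron $j$ would be a multiple of a bias derivative.

We show that Eq. (7) fails. If it held on $U$, the substitution (16) and analytic continuation would extend it to $\mathbb R^p$.

Choose a unit vector $e\perp b_1$ such that $b_j^\top e\ne0$ for every $b_j$ orthogonal to $b_1$. Consider the inputs

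$$x(t)=(t-c_1)\frac{b_1}{|b_1|^2}+s(t)\,e,\qquad s(t)=\sinh t\cosh t.$$

Let $w^\circ+\tau v$ be the line in weight space on which the outgoing weights of neuron 1 are multiplied by $1+\tau$ and $b_1$ is replaced by $b_1-\tau e$. At $x(t)$, this amounts to replacing $h_1$ in Eq. (8) by

$$(1+\tau)\tanh\big(t-\tau s(t)\big).$$

At $\tau=0$ this expression has first derivative $0$ and second derivative $-2s(t)$. Hence

$$\psi(x(t))^\top v=0,\qquad v^\top\Psi(x(t))v=-2s(t)\,\frac{\partial T}{\partial h_1}.$$

As $t\to\infty$, every $b_j^\top x(t)+c_j$ tends to $+\infty$ or $-\infty$. So $(h_1,\dots,h_n)$ tends to a point of $\{-1,1\}^n$, and $v^\top\Psi v/s(t)$ has a non-zero limit.

On the other hand, the components of $\psi$ belonging to the upper layers are bounded. Those of the first layer are $O\big((1+|x(t)|)(1-h_j^2)\big)=o(s(t))$. Thus $\psi(x(t))^\top\Lambda(v,v)=o(s(t))$ for every $\Lambda$, contradicting Eq. (7).

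By Proposition 1, $D/\operatorname{tr}H^{-1}$ is unbounded in both directions over the smooth positive densities. It is continuous along mixtures of two such densities, so it takes every real value. ∎

### Proof of Theorem 4

We use the moments of the pair of neurons as coordinates, as is customary near such singularities [1]. Put

$$\mu=q(1-q),\qquad\varsigma=\operatorname{sign}\mu,\qquad\gamma=\frac{1-2q}{\sqrt{|\mu|}}.$$

Then

$$\mu=\frac1{4+\varsigma\gamma^2},\qquad\Big(\frac{dq}{d\gamma}\Big)^2=4|\mu|^3,\qquad\frac{d^2\mu}{d\gamma^2}=\varsigma(6\mu^2-32\mu^3).\tag{18}$$

Perturb the weights of the unsplit network by $\eta^3\omega$, and split it by Eq. (9) with $d=\eta(e+\eta\xi)/\sqrt{|\mu|}$. For $\eta>0$, the triple $(\omega,\xi,\gamma)$ is a local coordinate system in weight space.

Let $\tilde x=(1,x)$, $s=e^\top\tilde x$ and $t=\tilde b^\top\tilde x$. Let $\psi_0$ be the gradient of the unsplit network. The displacements $1-q$ and $-q$, weighted by $q$ and $1-q$, have first three moments $0$, $\mu$ and $\mu(1-2q)$. Taylor expansion gives

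$$f=f_\eta(x)+\eta^3\Big[\omega^\top\psi_0+\varsigma A\,s\,(\xi^\top\tilde x)\tanh''t+\frac{\varsigma A}{6}\,\gamma\,s^3\tanh'''t\Big]+O(\eta^4),\tag{19}$$

where $f_\eta$ does not depend on the coordinates. All derivatives of tanh are bounded. Hence the remainder and its first two coordinate derivatives are locally bounded by $\eta^4$ times a polynomial in $|x|$.

The functions multiplying the coordinates in Eq. (19) are linearly independent. We verify this by a pole argument, as in [4]. A relation which holds almost surely holds identically, and has the form

$$\text{const}+\sum_j\sum_{l\le3}P_{jl}(x)\tanh^{(l)}(b_j^\top x+c_j)=0.$$

Here $j$ runs over the neurons of the unsplit network, and each $P_{jl}$ is a product of real affine functions. Restrict the relation to a generic line. There the slopes of the neurons are non-zero, their arguments are distinct up to sign, and non-zero $P_{jl}$ remain non-zero.

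Among the neurons which occur in the relation, take one of largest absolute slope. The complex point where its argument equals $i\pi/2$ is not a pole of any other neuron which occurs. Its non-zero coefficient $P_{jl}$ with the largest $l$ has only real zeros, so the pole cannot cancel. Hence no neuron occurs, and all coefficients of the relation vanish.

Let $\Sigma$ be the positive definite Gram matrix of these functions, and let $C=(\Sigma^{-1})_{\gamma\gamma}>0$. In the new coordinates, Eq. (19) gives

$$H=\eta^6\big(\Sigma+O(\eta)\big),\qquad\beta=O(\eta^{-5}).$$

Any smooth function $r$ of the original weights equals $\bar r(\gamma)+O(\eta)$, together with two derivatives, where $\bar r$ is its value at $d=0$, $\omega=0$. By invariance of $D$,

$$\eta^6D\to C\,\bar r''(\gamma).\tag{20}$$

The trace of the inverse Hessian in the *original* coordinates is $\sum_i(\partial w_i)^\top H^{-1}\partial w_i$, computed in the new ones. In the limit only $a_1$ and $a_2$ vary. So $\eta^6$ times this trace tends to

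$$2CA^2(dq/d\gamma)^2=8CA^2|\mu|^3.$$

For weight decay, $\bar r=\text{const}-2A^2\mu$, and Eq. (18) gives $\bar r''=4\varsigma A^2\mu^2(16\mu-3)$. By Eq. (6),

$$\varrho\to\frac{16\mu-3}{4\mu}.$$

Since $\mu=a_1a_2/(a_1+a_2)^2$, this is Eq. (10).

Finally, $\gamma$ ranges over all of $\mathbb R$ as $q$ ranges over $(0,1)$, while $\bar r$ stays bounded. A bounded non-constant function on $\mathbb R$ is not convex. So $\bar r''<0$ on an interval, which contains a point with $\bar r'\neq0$. At that point Eq. (20) shows that $r$ is harmful for small $\eta$. ∎
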